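# Fixed Discriminators Keep a Curse of Horizon: Tight Bounds for Linear Stationary Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary density ratios replace exponentially variable trajectory weights in off-policy estimation. A standard way to learn them is a mini-max loss whose discriminator ranges over an RKHS ball. We ask whether this loss escapes the curse of horizon when only the ratio can be modeled.

We study discounted problems with effective horizon $H$ and bounded action ratios. The state ratio is bounded and linear in known features of norm at most one, with coefficient norm at most $\Lambda$. For large $H$ and $\Lambda\ge5$, the loss level that guarantees constant accuracy, for the worst features and the best kernel, is $\Lambda^{-\Theta(\sqrt H)}$. The obstruction survives infinite data: with $d$ features, $H^2\le d\le 2^{\sqrt H}$, and no restriction on $\Lambda$, the worst-case number of exact one-step moments, fixed in advance, that determine the expected reward to constant accuracy is $d^{\Theta(\sqrt H)}$. In contrast, a discriminator that is rescaled by the current ratio estimate needs only polynomially many independent transitions.

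## 1 Introduction

Off-policy estimation asks for the expected reward of a target policy, given data produced by another policy. It is the basic step in using reinforcement learning where experiments are expensive or unsafe. Importance sampling (IS) solves the problem without a model, but its variance can be exponential in the horizon.

Liu, Li, Tang and Zhou [1] named this the curse of horizon and proposed to reweight states by the ratio of the two visitation distributions. They estimate the ratio through a mini-max loss, which has a closed form when the discriminator lies in a reproducing kernel Hilbert space (RKHS). Their error bounds require the discriminator class to contain the value function, or the Green's functions of the target chain. These depend on the unknown dynamics and can be complicated even when the ratio is simple. A basic question therefore remains: *if the ratio is bounded and easy to model, does some kernel break the curse?*

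In this work, we answer the question for bounded linear ratio models with discounted reward and effective horizon $H$.

- **A kernel reduces the exponent to $\sqrt H$.** At constant accuracy, a polynomial kernel of degree $O(\sqrt H)$ works with no assumption on the value function or the dynamics (Theorem 1).
- **No kernel does better.** There are features for which every kernel gives loss $e^{-\Omega(\sqrt H)}$ to a badly wrong ratio in some MDP. Up to $e^{\Omega(\sqrt H)}$ fixed one-step moments leave the reward undetermined even when known exactly (Theorem 2).
- **Adapting the discriminator removes the exponential.** Dividing the features by the current ratio estimate gives a simple stochastic update with polynomial sample complexity (Theorem 3).
- **Side information does not remove it.** A stretched-exponential lower bound remains if the state process under the behavior policy is known and the statistics span up to order $H^{2/7}$ steps (Theorem 4).

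The main difficulty is the lower bound. It is easy to hide a change of dynamics from fixed tests, but such a change normally destroys the linearity of the ratio. We build a feedback loop that restores linearity exactly and accumulates the hidden change over $H$ steps.

## 2 Background

**Problem Definition.** We consider an MDP with finite state and action spaces, transition kernel $T$, rewards in $[0,1]$, initial distribution $d_0$ and discount $\gamma=1-1/H\in(0,1)$. The target and behavior policies $\pi,\pi_0$ are known, and $\beta(a|s)=\pi(a|s)/\pi_0(a|s)\le B$. The visitation distribution $d_\pi$ is the unique solution of
$$d_\pi=\gamma\, d_\pi T_\pi+(1-\gamma)d_0 .$$
We write $\mu=d_{\pi_0}$. The goal is to estimate $R_\pi=\mathbb E_{s\sim d_\pi,a\sim\pi}[r]$.

One observation is $(s,a,r,s',s_0)$, where $s\sim\mu$, $a\sim\pi_0(\cdot|s)$, $s'\sim T(\cdot|s,a)$ and $s_0\sim d_0$. Observations are independent, and $\mathbb E$ denotes expectation over one of them. A candidate ratio $w$ gives the value $R_\pi[w]=\mathbb E[w(s)\beta r]$, whose sample version is $\hat R_\pi[w]$.

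**The Mini-Max Loss.** The loss of [1] can be written as
$$L(w,f)=\mathbb E\big[\gamma w(s)\beta f(s')-w(s)f(s)+(1-\gamma)f(s_0)\big].$$
If $d_\pi=w^*\mu$, then $L(w^*,f)=0$ for every $f$. For a positive semidefinite kernel $k$, normalized so that $k(s,s)\le1$, the kernel loss is
$$D_k(w)=\max_{\|f\|_k\le1}L(w,f)^2 .$$
Its sample version $\hat D_k$ uses the empirical mean in $L$.

**Linear Ratio Models.** A *model* consists of features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$ and a closed convex set $\Theta$. Every $\theta\in\Theta$ satisfies $\|\theta\|\le\Lambda$ and $0\le w_\theta\le C$, where $w_\theta=\theta^\top\phi$ and $\Lambda,C\ge1$. An MDP is *realizable* if $d_\pi=w^*\mu$ with $w^*=w_{\theta^*}$ for some $\theta^*\in\Theta$.

Without dynamics this class is easy. At $\gamma=0$ we have $L(w,w^*-w)=\mathbb E(w-w^*)^2$, so a linear kernel detects every error. Any difficulty below is caused by the horizon.

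**Fixed Statistics.** A *fixed statistic* is a function of an observation with values in $\mathbb R$ or in a Hilbert space. It may depend on the model, the policies and $H$, but not on the unknown dynamics. Its expectation is a *moment*. For a linear model, the entire function $\theta\mapsto D_k(w_\theta)$ is determined by one Hilbert-valued moment. Least-squares temporal difference learning with fixed features also depends on the data only through fixed statistics.

## 3 Off-Policy Estimation with Fixed and Adaptive Discriminators

We first give a guarantee for a particular kernel, then show that its exponent is optimal, and then remove the exponential by adaptation. Proofs are in Appendix B.

### 3.1 A Polynomial Kernel

**Theorem 1.** *Fix a model and $\epsilon\in(0,1]$. Let $N=\lceil 2C\sqrt H/\epsilon\rceil$ and*
$$k(s,\bar s)=\Big(\frac{1+\phi(s)^\top\phi(\bar s)}2\Big)^{2N}.$$
*In every realizable MDP, every $w=w_\theta$ with $\theta\in\Theta$ satisfies*
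$$|R_\pi[w]-R_\pi|^2\le\big(\mathbb E|w-w^*|\big)^2\le\frac{\epsilon^2}4+6CH(9\Lambda)^{2N}\sqrt{D_k(w)} .\tag{1}$$
*Consequently:*

*(a) If $\hat w$ minimizes $\hat D_k$ over the model, then $B^2(9\Lambda)^{O(N)}$ observations suffice for $\mathbb E|\hat R_\pi[\hat w]-R_\pi|\le\epsilon$.*

*(b) There are at most $2(d+1)^{2N+1}$ fixed real statistics whose moments determine $R_\pi$ to within $\epsilon$.*

The discriminator in the proof does not approximate a value function. It is built from a polynomial approximation to $(w-w^*)/(w+w^*)$. States where both ratios are far below $1/H$ can be ignored, and resolving the scale $1/H$ next to zero takes degree $\sqrt H$.

### 3.2 A Lower Bound for Every Kernel

**Theorem 2.** *Let $H\ge160$ and let $m\ge2$ be an integer. There are a model with $d\le mH$, $\Lambda=3\sqrt m$ and $C=3$, two policies with $B=16$, a known reward function and a known initial state, with the following properties.*

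*(a) For every normalized kernel $k$, there are a realizable MDP and a ratio $w$ in the model such that*
$$\mathbb E[w]=1,\qquad D_k(w)\le m^{-\sqrt H/72},\qquad |R_\pi[w]-R_\pi|\ge\tfrac12 .$$

*(b) For every fixed Hilbert-valued statistic $g$ with $\|g\|\le1$, there are realizable MDPs $M_+,M_-$ whose expected rewards differ by at least $1/2$ and for which*
$$\|\mathbb E_+g-\mathbb E_-g\|^2\le m^{-\sqrt H/72}.$$

*(c) Suppose $H$ exceeds a universal constant and $m\le2^{\sqrt H}$. For any collection of at most $m^{\sqrt H/300}$ fixed real statistics, there are two realizable MDPs whose expected rewards differ by at least $1/2$ and whose moments are exactly equal.*

Theorems 1 and 2(a) together give the loss level $\Lambda^{-\Theta(\sqrt H)}$. Theorems 1(b) and 2(c), with $m=\lfloor d/H\rfloor$, give the moment count $d^{\Theta(\sqrt H)}$ for $H^2\le d\le2^{\sqrt H}$. Taking $m=2$ shows that the exponential already appears when $B$, $C$ and $\Lambda$ are absolute constants.

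Part (a) has a finite-sample reading. The mean of $\hat D_k(w)$ is at most $D_k(w)+O(1/n)$. Until $n$ reaches $m^{\sqrt H/72}$, the wrong ratio therefore has empirical loss $O(1/n)$, the usual sampling floor.

Tuning over a list of $Q$ kernels, such as a grid of bandwidths, gains at most a factor $Q$. To see this, apply part (a) to their average.

### 3.3 An Adaptive Discriminator

The hard problems of Theorem 2 are statistically easy. Fix $\eta>0$, write $\tilde w_t=w_{\theta_t}+\eta$, and use the coordinates of $\phi/\tilde w_t$ as discriminators. Starting from any $\theta_1\in\Theta$, process one observation per step:
$$G_t=\gamma\beta\,\frac{\tilde w_t(s)}{\tilde w_t(s')}\phi(s')+(1-\gamma)\frac{\phi(s_0)}{\tilde w_t(s_0)}-\phi(s),\qquad \theta_{t+1}=\mathrm{Proj}_\Theta(\theta_t+\alpha G_t).\tag{2}$$

**Theorem 3.** *Let $\epsilon\in(0,1]$, $\eta=\epsilon^2/(100H)$, $\alpha=\eta^2/(2BC)$, and*
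$$n\ge 2BC\Lambda^2/\eta^3=O\big(BC\Lambda^2H^3/\epsilon^6\big).$$
*In every realizable MDP, the average $\bar\theta$ of $\theta_1,\dots,\theta_n$ satisfies $\mathbb E|\hat R_\pi[w_{\bar\theta}]-R_\pi|\le\epsilon$.*

*The bound also holds if each $G_t$ is replaced by any vector within $\eta/(10\Lambda)$ of its conditional mean, and $\mathbb E[\phi(s)\beta r]$ is supplied to the same precision.*

Each step costs $O(d)$ operations and one projection. For the model of Theorem 2, the projection is an explicit convex program of size $O(d)$. The last sentence of the theorem puts both sides of the comparison on the same footing: polynomially many moments at inverse-polynomial precision suffice, provided they are chosen sequentially.

### 3.4 Further Theoretical Analysis

One might adapt the kernel to the behavior states, or combine it with IS over several steps. A *window* is a sequence $(s_1,a_1,r_1,\dots,s_{\ell+1})$ generated by $\pi_0$ from $s_1\sim\mu$.

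**Theorem 4.** *There is a universal $c>0$ such that the following holds for all integers $1\le\ell\le cH^{2/7}$. There are a model with $d\le H$, $\Lambda\le5$ and $C=3$, and a family of realizable MDPs with $B=16$. All members share the same policies, reward, $d_0$, $\mu$ and $T_{\pi_0}$. For every Hilbert-valued function $g$ of a window with $\|g\|\le1$, two members have expected rewards differing by at least $1/2$ and*
$$\|\mathbb E_+g-\mathbb E_-g\|\le\exp\big(-c(H/\ell)^{2/5}\big).$$

Since $\mu$ and $T_{\pi_0}$ are common to the family, $g$ may be designed with full knowledge of both.

Theorem 2 also holds for average reward. Replace $T$ by $\gamma T+(1-\gamma)d_0$ in its construction. Every policy then mixes in $O(H)$ steps, and its stationary distribution is the former $d_\pi$. The loss of a normalized ratio is unchanged, and differences of one-step moments are multiplied by $\gamma$.

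## 4 Related Work

The mini-max loss and its kernel form are due to Liu et al. [1], following the stochastic-approximation method of Hallak and Mannor [2]. Later work removed the need to know the behavior policy [3, 4]. The finite-sample theory of Uehara et al. [5] combines ratio realizability with value realizability or a completeness condition. Theorem 1 needs neither of these additional assumptions.

The closest positive result is that of van der Laan and Kallus [6]. They show that ratio realizability alone suffices for convex classes of *log*-ratios, using the fact that the adjoint Bellman operator contracts relative entropy. Theorem 3 borrows this idea: update (2) is a stochastic gradient step on their Poisson objective, with a linear parametrization. For log-linear ratios their optimality conditions involve only the fixed features. Theorem 2 shows that linear ratios admit no small fixed set of this kind.

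The exponential lower bounds of [7, 8, 9] assume value realizability and apply to all estimators. Perdomo et al. [10] characterize when estimators based on first and second feature moments fail, again with realizable values. Our lower bounds assume a realizable ratio, allow arbitrary moments, and hold on problems that have polynomial sample complexity. Using a delay to weaken trajectory information, as in Theorem 4, is related to the reduction in [9].

Parts (a) and (b) of Theorem 2 are lower bounds for nonadaptive statistical queries [11]. Daniely and Feldman [12] and Dagan and Feldman [13] proved separations of this type for linear classification. We use Sherstov's pattern matrix calculation [14] and a dual polynomial for OR in the style of Špalek [15] and Bun and Thaler [16]. The hidden direction in Theorem 4 follows a standard theme [17]. The main new ingredient is the MDP of Appendix A, which turns such dual objects into exactly linear stationary ratios.

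## 5 Conclusions

For bounded linear ratios, the best fixed kernel turns an exponential in $H$ into an exponential in $\sqrt H$, and an adaptive discriminator turns it into a polynomial. Our lower bounds concern the information carried by a loss or by moments. They do not describe the finite-sample law of an exact empirical minimizer, and they do not cover discriminators learned from action-labelled transitions. The number of rounds of adaptation that is necessary remains open, as does the best exponent in Theorem 4.

## References

[1] Q. Liu, L. Li, Z. Tang, D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. NeurIPS, 2018.

[2] A. Hallak, S. Mannor. Consistent on-line off-policy evaluation. ICML, 2017.

[3] O. Nachum, Y. Chow, B. Dai, L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. NeurIPS, 2019.

[4] M. Uehara, J. Huang, N. Jiang. Minimax weight and Q-function learning for off-policy evaluation. ICML, 2020.

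[5] M. Uehara, M. Imaizumi, N. Jiang, N. Kallus, W. Sun, T. Xie. Finite sample analysis of minimax offline reinforcement learning. arXiv:2102.02981.

[6] L. van der Laan, N. Kallus. Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.

[7] R. Wang, D. P. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.

[8] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.

[9] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.

[10] J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. JMLR, 2023.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

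[12] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. NeurIPS, 2019.

[13] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.

[14] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516.

[16] M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Inf. Comput., 2015.

[17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

## Appendix A: The Hard Example

**Ingredients.** Let $X$ be a finite set with a probability distribution $\nu$. Let $J\ge1$, let $j:X\to\{0\}\cup[1,J]$, and put $Z=\{j=0\}$. Let $\psi:X\to\mathbb R$ and $A\ge1$ satisfy
$$\psi=A\nu\ \text{ on }Z,\qquad|\psi|\le A\nu,\qquad\sum_{x\in Z}\psi(x)=1,\qquad\sum_{x\notin Z}\psi(x)_+\le\tfrac14.\tag{3}$$
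Fix an integer $\ell\ge1$ such that
$$\lambda:=\frac1{64\ell JA}\ge\frac1H.\tag{4}$$
In particular $H\ge64$ and $\gamma^\ell\ge63/64$.

Put $\bar\nu=\nu/(64\ell J)$. Choose $y:X\to[-1,1]$ with $\bar\nu y=\lambda\psi$ and $y=1$ on $Z$. For $x\notin Z$, define
$$p=\max\Big\{1-\gamma^\ell,\ \frac{|y|}{2j-1}\Big\},\qquad e=(2j-1)p+y,\qquad h=(4j+2)p-y .$$
Set $h=1$ on $Z$. Then $p\le1$, $0\le e\le2J$ and $|y|\le h\le7J$.

**States.** There are a hub $o$, two reservoirs $o_+,o_-$, and channel states $(\sigma,x,i)$ with $\sigma=\pm1$, $x\in X$ and $1\le i\le\ell$. The initial state is $o$, and the reward is $\mathbf 1\{s=o_+\}$. Define
$$\mu(o)=\mu(o_\sigma)=\tfrac14,\qquad\mu(\sigma,x,i)=\frac{\nu(x)}{8\ell},$$
and, for $b=\pm1$,
$$v_b(o)=1,\qquad v_b(o_\sigma)=1+b\sigma,\qquad v_b(\sigma,x,i)=\gamma^{i-1}\,\frac{1+6j(x)+b\sigma(1-2j(x))}{8J}.$$
On channel states $0\le v_b\le1$. Hence $z=\mathbb E_\mu v_b\in[3/4,1]$, and $z$ does not depend on $b$ by symmetry. Put $w_b=v_b/z\le3$.

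**Target dynamics.** Define a kernel $K_b$ by the table below, sending all remaining probability to $o$.

| From | To | Probability |
|---|---|---|
| $(\sigma,x,i)$, $i<\ell$ | $(\sigma,x,i+1)$ | $\gamma$ |
| $(\sigma,x,\ell)$, $x\in Z$ | $o_\sigma$ | $\gamma$ |
| $(\sigma,x,\ell)$, $x\notin Z$ | $(\sigma,x,1)$ | $(1-p(x))/\gamma^{\ell-1}$ |
| $o_\sigma$ | $o_\sigma$ | $1-4\gamma^\ell\lambda$ |
| $o_{-\sigma}$ | $(\sigma,x,1)$, $x\notin Z$ | $4\bar\nu(x)e(x)$ |
| $o$ | $(\sigma,x,1)$ | $4\bar\nu(x)\,(h(x)+b\sigma y(x))$ |

Only the last row depends on $b$. The fifth row is the feedback that cancels its nonlinear effect on the ratio. Let $P_b(s,\cdot)=(K_b(s,\cdot)-(1-\gamma)\delta_o)/\gamma$.

**Behavior dynamics.** Let $\mathrm{next}$ be the permutation that fixes $o,o_\pm$ and advances $i$ cyclically. It preserves $\mu$. Put
$$\xi=\frac{(2-\gamma)\mu-2(1-\gamma)\delta_o}{\gamma},\qquad T_0(s,\cdot)=\tfrac12\delta_{\mathrm{next}(s)}+\tfrac12\xi .$$
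Here $\xi$ is a probability distribution with $\xi(o)\ge1/8$ and $\xi\ge\mu$ elsewhere.

The MDP $M_b$ has two actions, with
$$T_b(\cdot|s,1)=P_b(s,\cdot),\qquad T_b(\cdot|s,0)=\frac{16T_0(s,\cdot)-P_b(s,\cdot)}{15}.$$
The policies are $\pi(1|s)=1$ and $\pi_0(1|s)=1/16$.

**Lemma 5.** *$M_b$ is a valid MDP with $T_{\pi_0}=T_0$, $d_{\pi_0}=\mu$, $d_\pi=w_b\mu$ and $R_\pi=(1+b)/(4z)$. Moreover,*
$$\pi_0(a|s)\,(T_+-T_-)(s'|s,a)=\begin{cases}(2a-1)\sigma\lambda\psi(x)/(2\gamma)&\text{if }s=o,\ s'=(\sigma,x,1),\\0&\text{otherwise.}\end{cases}\tag{5}$$

*Proof.* We first check that the tabulated probabilities out of each state sum to at most $\gamma$, so that $P_b$ is stochastic.

For channel states this follows from $1-p\le\gamma^\ell$. For the hub the sum is $8\sum_x\bar\nu h\le7/8$. For a reservoir, $e\le2J\ell/H+2y_+$ gives $\sum_{x\notin Z}\bar\nu e\le1/(32H)+\lambda/2$. By (4), its sum is at most
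$$1-4\gamma^\ell\lambda+2\lambda+\frac1{8H}\le1-\frac1H .$$

Next we check $P_b\le16T_0$. If $s'$ is $\mathrm{next}(s)$, the hub or a reservoir, then $T_0(s,s')\ge1/16$. The other positive entries come from the last two rows. There $K_b(s,s')\le4\mu(s')$, so $P_b(s,s')\le8\mu(s')\le16T_0(s,s')$.

The identity $T_{\pi_0}=T_0$ holds by construction. The choice of $\xi$ gives $\mu=\gamma\mu T_0+(1-\gamma)\delta_o$, so $d_{\pi_0}=\mu$.

We now show that $v_b\mu$ is invariant under $K_b$.

- At $(\sigma,x,i)$ with $i>1$, the mass is $\gamma$ times that of the previous stage.
- At $o_\sigma$, the inflow and the outflow both equal $\gamma^\ell\lambda(1+b\sigma)$.
- At $(\sigma,x,1)$ with $x\in Z$, the mass and the inflow both equal $\bar\nu(1+b\sigma)$.
- At $(\sigma,x,1)$ with $x\notin Z$, the mass is $\bar\nu[1+6j-b\sigma(2j-1)]$, and a fraction $1-p$ of it returns through the channel. The reservoir and the hub supply exactly the rest, because
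$$\bar\nu\big[(1-b\sigma)e+h+b\sigma y\big]=p\,\bar\nu\big[1+6j-b\sigma(2j-1)\big].$$

Balance at $o$ follows from conservation of mass. Thus $w_b\mu$ solves the equation defining $d_\pi$, which also gives $R_\pi$.

Finally, $(K_+-K_-)(o,(\sigma,x,1))=8\sigma\lambda\psi(x)$. These differences cancel over $\sigma$, so no other entry changes, and (5) follows. ∎

**Features.** Let $m\ge2$. Suppose $\phi_0$ maps $X$ into the unit ball, and that the functions $1$ and $j/J$ are linear in $\phi_0$ with coefficient norms at most $\sqrt2$ and $\sqrt m$, respectively. Give $o,o_+,o_-$ one coordinate each. Give each sign $\sigma$ its own block of coordinates, and place $\gamma^{i-1}\phi_0(x)$ in that block for the state $(\sigma,x,i)$.

Apart from the factor $\gamma^{i-1}$, the function $v_b$ equals $1/(4J)+j/(2J)$ on one block and $j/J$ on the other. So $w_b$ is linear in these features, with squared coefficient norm at most $\frac{16}9(5+2m)\le9m$. Both MDPs are therefore realizable with
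$$\Theta=\{\theta:\|\theta\|\le3\sqrt m,\ 0\le w_\theta\le3\}.$$

## Appendix B: Proofs

### Proof of Theorem 1

Let $u=w-w^*$, $v=w+w^*\in[0,2C]$ and $t=u/v\in[-1,1]$, with $t=0$ where $v=0$. For any real $\tau$,
$$w\,(2\tau-\tau^2)+w^*(-2\tau-\tau^2)=vt^2-v(t-\tau)^2 .$$
Let $\hat t$ be any function of the state. Apply this identity at $s$, once with $\tau=\hat t(s')$ and once with $\tau=\hat t(s)$. Using $L(w^*,\cdot)=0$ and $\mathbb E[\beta|s]=1$, and dropping nonpositive terms, we get
$$L(w,2\hat t-\hat t^2)=L(w,2\hat t-\hat t^2)+L(w^*,-2\hat t-\hat t^2)\le-\frac{\mathbb E[vt^2]}H+\mathbb E[v(t-\hat t)^2].\tag{6}$$

Let $\mathsf T_{2N+1}$ be the Chebyshev polynomial of degree $2N+1$, and define
$$\rho(x)=\frac{(-1)^N\,\mathsf T_{2N+1}(\sqrt x)}{(2N+1)\sqrt x}.$$
This is a polynomial of degree $N$ with $\rho(0)=1$ and $x\rho(x)^2\le(2N+1)^{-2}$ on $[0,1]$. The absolute values of its coefficients sum to at most $(1+\sqrt2)^{2N+1}/(2N+1)\le6^N$.

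Take $\hat t=t\,(1-\rho(v/2C))$. Then $v(t-\hat t)^2\le2C/(2N+1)^2$. Also, $\hat t$ is a combination of the products $(u/2C)(v/2C)^i$, $0\le i<N$, with absolute coefficients summing to at most $6^N$.

In the RKHS of $k_1=(1+\phi^\top\bar\phi)/2$, each of $1$, $u/2C$ and $v/2C$ has norm at most $\sqrt2\Lambda$. The norm of a product under a product kernel is at most the product of the norms. Hence $\|\hat t\|_{k_1^N}\le(9\Lambda)^N$ and $\|2\hat t-\hat t^2\|_k\le3(9\Lambda)^{2N}$. By Cauchy–Schwarz and (6),
$$(\mathbb E|u|)^2\le2C\,\mathbb E[vt^2]\le2CH\Big(\frac{2C}{(2N+1)^2}+3(9\Lambda)^{2N}\sqrt{D_k(w)}\Big).$$
This proves (1).

For (a), note that $\sqrt{D_k(w_\theta)}$ is the norm of an affine function of $\theta$. Its coefficients are the moments of
$$\phi(s)\otimes\big(\gamma\beta k(s',\cdot)-k(s,\cdot)\big)\qquad\text{and}\qquad(1-\gamma)k(s_0,\cdot).\tag{7}$$
These statistics have norms at most $B+1$ and $1$. Therefore
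$$\mathbb E\sup_{\theta\in\Theta}\Big|\sqrt{\hat D_k(w_\theta)}-\sqrt{D_k(w_\theta)}\Big|\le\frac{3\Lambda B}{\sqrt n},$$
and so $\mathbb E\sqrt{D_k(\hat w)}\le6\Lambda B/\sqrt n$. In the same way, $\mathbb E\beta^2\le B$ gives
$$\mathbb E\sup_{\theta\in\Theta}|\hat R_\pi[w_\theta]-R_\pi[w_\theta]|\le\Lambda\sqrt{B/n}.\tag{8}$$
Combine these bounds with (1), and use $CH/\epsilon^2\le N^2$ to absorb the polynomial factors.

For (b), use the coordinates of (7) and of $\phi(s)\beta r$. The RKHS has dimension at most $(d+1)^{2N}$, which gives the count. Suppose two realizable MDPs share these moments. Then the second ratio has zero loss in the first MDP and yields the second expected reward there. By (1), the two expected rewards differ by at most $\epsilon/2$. ∎

### Proof of Theorem 2

Let $\ell=1$, $J=\lfloor H/160\rfloor$ and $N=\lfloor\sqrt{J/32}\rfloor$. Then $32(N+1)^2\ge J+1$, so $N+1\ge\sqrt H/72$.

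Let $X=\{\pm1\}^{J\times m}$. A *key* $\zeta=(c,\omega)\in[m]^J\times\{\pm1\}^J$ selects the string $(\omega_ix_{i,c_i})_{i\le J}$. Let $j_\zeta(x)$ count the minus signs in this string, and put $Z_\zeta=\{j_\zeta=0\}$.

With $\phi_0(x)=(1,x/\sqrt{Jm})/\sqrt2$, the function $j_\zeta/J$ has squared coefficient norm $(1+m)/2\le m$. The model of Appendix A thus has $d=2Jm+5\le mH$ and does not depend on the key. On each block, the constraints $0\le w_\theta\le3$ are two $\ell_1$ constraints.

Let $\mathcal K_\zeta$ be the set of all $\psi$ such that:

- $\psi$ sums to zero over $X$;
- $\psi\ge0$ on $Z_\zeta$, and its sum there is $1$;
- the positive part of $\psi$ outside $Z_\zeta$ sums to at most $1/4$.

This set is convex and compact, and its members satisfy $2\le\|\psi\|_1\le5/2$. Every member satisfies (3) and (4) with $A=\|\psi\|_1$ and $\nu=|\psi|/A$. It therefore defines realizable MDPs $M_+$ and $M_-$, with expected rewards at least $1/2$ and exactly $0$.

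Write $\langle\psi,f\rangle=\sum_x\psi(x)f(x)$. In these MDPs an observation is determined by $(s,a,s')$. By (5), any statistic $g$ satisfies
$$\mathbb E_+g-\mathbb E_-g=\frac\lambda{8\gamma}\langle\psi,f_g\rangle,\qquad f_g(x)=\sum_{\sigma,a}\sigma(2a-1)\,g\big(o,a,(\sigma,x,1)\big).\tag{9}$$

**Step 1: a member of $\mathcal K_\zeta$ orthogonal to low degrees.** Take the divided-difference weights on the $N+2$ nodes $\{0,1\}\cup\{32i^2:1\le i\le N\}$, scaled so that node $0$ has weight $1$. They annihilate polynomials of degree at most $N$. Their signs alternate, so node $1$ has negative weight. The weight of node $32i^2$ has absolute value
$$\frac{2\,(N!)^2}{(N-i)!\,(N+i)!\,(32i^2-1)}\le\frac18\cdot\frac2{4i^2-1},$$
and these bounds sum to at most $1/8$.

Spread each weight uniformly over the corresponding level set of $j_\zeta$. The result $\psi_\zeta$ lies in $\mathcal K_\zeta$. Its positive part outside $Z_\zeta$ sums to at most $1/8$, and $\|\psi_\zeta\|_1\le9/4$.

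**Step 2: fixed functions rarely detect $\psi_\zeta$.** We claim that for a uniformly random key and any Hilbert-valued $f$,
$$\mathbb E_\zeta\|\langle\psi_\zeta,f\rangle\|^2\le6\,m^{-(N+1)}\,\mathbb E_{x\sim\mathrm{unif}}\|f(x)\|^2.\tag{10}$$

Expand $f$ in monomials. A monomial pairs to zero with $\psi_\zeta$ unless it has the form $\prod_{i\in I}x_{i,c_i}$. In that case the pairing is $a_I\prod_{i\in I}\omega_i$, where $a_I$ does not depend on the key and $|a_I|\le9/4$.

The average of a degree-$|I|$ monomial over strings with $j$ minus signs is a polynomial in $j$ of degree at most $|I|$. Hence $a_I=0$ for $|I|\le N$. Averaging over $\omega$ removes the cross terms. A given monomial of degree $|I|$ is selected by $c$ with probability at most $m^{-|I|}$. Parseval's identity now gives (10).

**Step 3: parts (a) and (b).** Part (b) follows from (9) and (10), since $\|f_g\|\le4$ and $\lambda\le1/64$.

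For (a), evaluate the ratio $w_-$ in the MDP $M_+$. It has mean one, and $R_\pi[w_-]=0$. Its loss vanishes in $M_-$, so (5) gives
$$L(w_-,f)=\frac{2\lambda}z\sum_x\psi_\zeta(x)\big[f(+,x,1)-f(-,x,1)\big].$$
Apply (10) to $x\mapsto k((+,x,1),\cdot)-k((-,x,1),\cdot)$, which has norm at most $2$. This gives
$$\mathbb E_\zeta D_k(w_-)\le24(2\lambda/z)^2m^{-(N+1)}\le m^{-(N+1)},$$
and some key attains the bound.

**Step 4: part (c).** Let $F$ be the span of the constants and of the functions $f_g$ for the given statistics, and let $M=\dim F\le2m^{\sqrt H/300}$. For large $H$, the assumptions imply
$$M\le2^{J-3},\qquad768M^3<m^{N+1}.\tag{11}$$
By (9), it suffices to find a key and a $\psi\in\mathcal K_\zeta$ that annihilates $F$. Suppose there is none.

By convex separation, each key then has an $f\in F$ with $\langle\psi,f\rangle>0$ on all of $\mathcal K_\zeta$. Let $x_1$ minimize $f$ on $Z_\zeta$, and let $x_2$ and $x_3$ minimize and maximize $f$ outside $Z_\zeta$. Testing $\psi=\delta_{x_1}+\frac14\delta_{x_2}-\frac54\delta_{x_3}$ gives
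$$f(x_1)-f(x_3)>\tfrac14\big(f(x_3)-f(x_2)\big)\ge0 .$$
After an affine rescaling, we obtain $f_\zeta\in F$ with
$$f_\zeta\ge1\ \text{ on }Z_\zeta,\qquad-4\le f_\zeta\le0\ \text{ outside }Z_\zeta.$$
In particular, $\langle\psi_\zeta,f_\zeta\rangle\ge1-4/8=1/2$.

We next bound $f_\zeta$ on $Z_\zeta$ as well. Draw $4M$ independent keys $\zeta_1,\dots,\zeta_{4M}$. Among the corresponding functions, choose a basis of their span that has maximum volume. By Cramer's rule, every function outside this basis is a combination of at most $M$ of the others with coefficients in $[-1,1]$.

Let $E$ be the event that $f_{\zeta_1}$ has such a representation. By exchangeability, $\Pr(E)\ge3/4$. So at least half of all keys $\zeta$ are *good*, meaning $\Pr(E\mid\zeta_1=\zeta)\ge1/2$.

Fix a good key $\zeta$ and any $x\in X$. Each of the other keys has $x\in Z_{\zeta_i}$ with probability $2^{-J}$. By (11), the probability that any of them does is below $1/2$. Hence there is an outcome in which $E$ holds and $|f_{\zeta_i}(x)|\le4$ for all $i\ge2$. It follows that $|f_\zeta(x)|\le4M$.

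Let $e_1,\dots,e_M$ be an orthonormal basis of $F$ under the uniform distribution. For every good key, Cauchy–Schwarz gives
$$\tfrac14\le\langle\psi_\zeta,f_\zeta\rangle^2\le16M^2\sum_i\langle\psi_\zeta,e_i\rangle^2 .$$
Averaging over keys and applying (10) yields $1/8\le96M^3m^{-(N+1)}$. This contradicts (11). ∎

### Proof of Theorem 3

Condition on $\theta_t$. Write $\tilde w=\tilde w_t$ and $q=w^*/\tilde w$, and define
$$Y=\gamma\beta\frac{\tilde w(s)}{\tilde w(s')}+\frac{1-\gamma}{\tilde w(s_0)},\qquad\mathrm{KL}_t=\mathbb E_\mu[w^*\log q-w^*+\tilde w],$$
with $0\log0=0$. Then $0\le Y\le2BC/\eta=\eta/\alpha$ and $\|G_t\|\le Y+1$. Since $(w^*-w_{\theta_t})/\tilde w=q-1+\eta/\tilde w$,
$$\mathbb E\,G_t^\top(\theta^*-\theta_t)=L(\tilde w,q-1)+\eta(\mathbb EY-1).$$

The support of $d_\pi$ contains that of $d_0$ and is closed under $T_\pi$, so the logarithms below are finite. The inequality $x\ge1+\log x$ gives
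$$\mathbb E[\tilde w(s)\beta q(s')]\ge1+\mathbb E_{s\sim d_\pi,\,s'\sim T_\pi}[\log q(s')-\log q(s)],\qquad\mathbb E[q(s_0)-1]\ge\mathbb E\log q(s_0).$$
Combining these with the equation for $d_\pi$, applied to $\log q$, we get
$$L(\tilde w,q-1)\ge(1-\gamma)\big(\mathbb E_{d_\pi}\log q-1+\mathbb E_\mu\tilde w\big)=\mathrm{KL}_t/H .$$

We also have $\|G_t\|^2\le2(\eta/\alpha)Y+2$. Projection does not increase the distance to $\theta^*$. When the square is expanded, the terms in $\mathbb EY$ cancel, leaving
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-\frac{2\alpha}H\mathrm{KL}_t+4\alpha\eta .$$

Replacing $G_t$ by its mean preserves this inequality, by Jensen's inequality. The unprojected point is within $3\Lambda$ of $\theta^*$, so a further error of norm $\eta/(10\Lambda)$ in $G_t$ adds at most $\alpha\eta$. In both versions, summing over $t$ gives
$$\frac1n\sum_{t}\mathbb E\,\mathrm{KL}_t\le H\Big(\frac{2\Lambda^2}{\alpha n}+\frac52\eta\Big)\le5H\eta=\frac{\epsilon^2}{20}.$$

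Now $\mathrm{KL}_t\ge\mathbb E_\mu(\sqrt{w^*}-\sqrt{\tilde w})^2$, so Cauchy–Schwarz gives $\mathbb E_\mu|\tilde w-w^*|\le2\sqrt{\mathrm{KL}_t}+\mathrm{KL}_t$. The expected $L^1(\mu)$ error of $w_{\bar\theta}$ is therefore at most
$$\frac{2\epsilon}{\sqrt{20}}+\frac{\epsilon^2}{20}+\eta\le0.51\,\epsilon .$$
Estimating $R_\pi[w_{\bar\theta}]$ adds at most $\eta$, either by (8) or by the assumed precision. ∎

### Proof of Theorem 4

Let $q$ be the largest even integer not exceeding $(H/(23\ell))^{2/5}$. Since $(H/\ell)^{2/5}\ge c^{-7/5}\ell$, we can make $q/\ell$ exceed any given constant by taking $c$ small.

Let $\nu$ be uniform on $X=\{\pm1\}^q$. For a key $\zeta\in\{\pm1\}^q$, put
$$j(x)=\frac{(\zeta^\top x)^2}4,\qquad J=\frac{q^2}4,\qquad A=\frac1{\nu(Z)}\le\sqrt{2q}.$$
Condition (4) holds. With $\phi_0(x)=(1,\,x\otimes x/q)/\sqrt2$, the function $j/J$ has coefficient norm $\sqrt2$. Appendix A with $m=2$ then gives $\Lambda\le5$ and $d=2q^2+5\le H$. Neither $\mu$ nor $T_0$ depends on the key.

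**Step 1: the hidden signal.** Let $\vartheta_0=1/20$ and $\Gamma(\vartheta)=(\cos\vartheta_0-\cos\vartheta)_+$. Let $\chi(i)$, $i\in\mathbb Z$, be its Fourier coefficients.

The function $1-\cos\vartheta-\Gamma(\vartheta)$ is bounded by $\vartheta_0^2/2$ and is $\vartheta_0$-Lipschitz. By Cauchy–Schwarz and Parseval's identity, its absolute Fourier coefficients sum to at most $\vartheta_0^2/2+\pi\vartheta_0/\sqrt3\le0.1$. Hence
$$\chi(0)\ge0.9,\qquad\chi(\pm1)\in[-0.6,-0.4],\qquad\sum_{|i|\ge2}|\chi(i)|\le0.1 .$$

Define
$$y_\zeta(x)=\frac1{2\pi\chi(0)}\int_0^{2\pi}\Gamma(4\vartheta)\,e^{\mathrm i\vartheta\,\zeta^\top x}\,d\vartheta,\qquad\psi_\zeta=A\nu\,y_\zeta .$$
Thus $y_\zeta(x)=\chi(\zeta^\top x/4)/\chi(0)$ when $4$ divides $\zeta^\top x$, and $y_\zeta(x)=0$ otherwise. Since $0$ is the most likely value of $\zeta^\top x$, condition (3) holds.

We have $e^{\mathrm i\vart heta\zeta^\top x}=\prod_i(\cos\vartheta+\mathrm i\zeta_ix_i\sin\vartheta)$. Wherever $\Gamma(4\vartheta)>0$, both $|\cos\vartheta|$ and $|\sin\vartheta|$ are at most $\varrho:=\cos(1/80)$. Every monomial coefficient of $y_\zeta$ therefore has modulus at most $\varrho^q$. Averaging over $\zeta$ removes the cross terms, so every key-independent $f$ with $\|f\|\le1$ satisfies
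$$\mathbb E_\zeta\|\langle\psi_\zeta,f\rangle\|\le A\varrho^q.\tag{12}$$

**Step 2: windows.** Define
$$Q_b(a|s,s')=\frac{\pi_0(a|s)\,T_b(s'|s,a)}{T_0(s,s')}\in[0,1].$$
Then $\mathbb E_bg$ is the expectation of
$$\sum_{a_1,\dots,a_\ell}g\ \prod_{t=1}^\ell Q_b(a_t|s_t,s_{t+1})$$
over a state sequence generated by $T_0$. We generate that sequence with fair coins, each of which chooses between applying $\mathrm{next}$ and making a fresh draw from $\xi$.

Telescope the difference between the two products. By (5), term $t$ vanishes unless $s_t=o$ and $s_{t+1}=(\sigma,x,1)$. In that case, the probability of this transition times $Q_+-Q_-$ equals $\pm\lambda\psi_\zeta(x)/(2\gamma)$.

Fix $t$, $\sigma$, the actions, the states up to time $t$, and all coins and fresh draws after step $t$. The law of these states, coins and draws does not depend on the key. The value $x$ is carried along until the next fresh draw.

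Within the window, every transition out of a state carrying this value starts at a stage $i\le\ell-t<\ell$. At such a state $P_b$ is the point mass at $\mathrm{next}(s)$, so the corresponding factor $Q_b$ does not depend on the key. The remaining factors lie in $[0,1]$ and do not depend on $x$.

The sum over $x$ therefore has norm at most $\frac\lambda{2\gamma}\|\langle\psi_\zeta,f\rangle\|$, for some key-independent $f$ with $\|f\|\le1$. Apply (12), and sum over the $\ell$ values of $t$, the two signs and the $2^\ell$ action sequences:
$$\mathbb E_\zeta\|\mathbb E_+g-\mathbb E_-g\|\le\frac{\ell\lambda A}\gamma\,2^\ell\varrho^q\le2^\ell\varrho^q .$$
For small enough $c$, this is at most $\exp(-c(H/\ell)^{2/5})$. Some key attains the bound, and by Lemma 5 its two MDPs have expected rewards differing by at least $1/2$. ∎
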